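# Tikhonov regularization with an oversmoothing nuclear norm

Claude

*Autonomous unpublished manuscript*

**Key words:** Tikhonov regularization, oversmoothing, nuclear norm, tensor products, convergence rates

**MSC:** 65J20, 47A52, 47B10

**Abstract.** For diagonal operators, $\ell^1$-regularization can recover solutions that lie only in $\ell^2$. We ask whether this remains true for functions of several variables when the penalty is the nuclear norm. In two variables it does for every tensor product of compact injective operators, and more generally for every injective diagonal operator whose singular values are nonincreasing in both indices. Every square integrable solution is then recovered in norm if $\alpha\to0$ and $\delta^2/\alpha\to0$. For two families of polynomially ill-posed problems we determine the exact worst-case rate. In three variables the answer is negative: for every compact injective $B$ on an infinite dimensional Hilbert space, some equation with operator $B\otimes B\otimes B$ and exact data has unbounded regularized solutions. A directional blur shows that in two variables diagonality alone is not enough.

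## 1 Introduction

We consider an equation $Ax=y$ in the real or complex space $X=\ell^2(\mathbb N^d)$, $d\in\{2,3\}$, with norm $\|\cdot\|$ and real inner product $\langle x,z\rangle=\operatorname{Re}\sum\bar x_{\mathbf i}z_{\mathbf i}$. Elements of $X$ are coefficient arrays of functions of $d$ variables in an orthonormal product basis. The operator is diagonal,
$$(Ax)_{\mathbf i}=\sigma_{\mathbf i}x_{\mathbf i},\qquad \sigma_{\mathbf i}>0,\quad \sup\sigma_{\mathbf i}<\infty .$$
The exact solution is $x^\dagger$, and the data are $y^\delta=Ax^\dagger+e$ with $\|e\|\le\delta$. We write $x_\alpha^\delta$, or $x_\alpha$ if $\delta=0$, for the minimizer of
$$T_\alpha^\delta(x)=\tfrac12\|Ax-y^\delta\|^2+\alpha\|x\|_* .\tag{1}$$
The penalty is the nuclear norm
$$\|x\|_*=\sup\{\langle V,x\rangle: V\in X,\ \|V\|_{op}\le1\},\qquad \|V\|_{op}=\sup_{\|u_\nu\|=1}\langle V,u_1\otimes\dots\otimes u_d\rangle .$$
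For $d=2$ it is the $\ell^1$-norm of the singular values of the matrix $x$. It does not depend on the orthonormal bases chosen in the factors. By the singular value decomposition, the setting therefore includes all tensor products of compact injective operators between infinite dimensional Hilbert spaces.

Gerth [1] proposed using the $\ell^1$-penalty for $x^\dagger\in\ell^2\setminus\ell^1$, one motive being to save memory when the true solution is not sparse. For a function of several variables, the usual way to save memory is low rank, and the corresponding penalty is the nuclear norm [9]. Moreover, (1) reduces to Gerth's diagonal model when the data are supported on the main diagonal. This suggests our question: *does $x_\alpha^\delta$ converge to $x^\dagger$ when $\|x^\dagger\|_*=\infty$?*

Section 2 reviews earlier work. Section 3 gives a positive answer for $d=2$ and monotone $\sigma$, and Section 4 derives sharp rates for two polynomial families. Section 5 compares these with the rates of other penalties. Section 6 shows divergence for $d=3$ and for a non-monotone example with $d=2$.

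## 2 Literature survey: oversmoothing since Natterer

Natterer [2] showed that oversmoothing is harmless in a Hilbert scale linked to the operator. Nonlinear versions are in [3, 4], and Banach space versions in [5, 6, 7]. The general theorem of Miller and Hohage [7] rests on an embedding of interpolation spaces. In our setting it would imply
$$\|x\|\le C\|Ax\|^{1-\theta}\|x\|_*^{\theta}\qquad\text{for some }\theta<1 .$$
Arrays with one nonzero entry show that this fails whenever $\inf\sigma_{\mathbf i}=0$, that is, whenever the problem is ill-posed.

The same obstacle occurs for the pair $\ell^1,\ell^2$. The closest work to ours is therefore [1] and its continuation by Gerth and Hofmann [8], which proves a convergence theorem for diagonal operators. There the functional splits into scalar problems, whereas (1) does not.

Nuclear norm minimization with block or staircase observation patterns has been analyzed for finite matrices of low or approximately low rank, see [10, 11]. We assume nothing about rank and need estimates independent of the dimension. We know of no earlier convergence or divergence result for (1) with an ill-posed operator and $\|x^\dagger\|_*=\infty$.

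Two ingredients are classical. The first is the reconstruction of a triangular operator from its Hermitian part, the matrix analogue of harmonic conjugation [12]. We combine it with the positivity supplied by a dual extremal element, as in $L^1$-approximation by analytic functions [13, Chapter IV]. The second is Banach's theorem [14], see also [15]: the norm of a symmetric trilinear form $V$ on $\mathbb C^n$ equals $\max_{\|z\|=1}|V(z,z,z)|$.

## 3 Convergence in two variables

The first lemma holds for both values of $d$. We call boxes $J_m^1\times\dots\times J_m^d$ *separated* if, for each $\nu$, the sets $J_m^\nu$ are pairwise disjoint.

**Lemma 3.1 (existence).** *For $\alpha>0$ the functional (1) has a unique minimizer $x$. The array $\xi=A(y^\delta-Ax)/\alpha$ satisfies $\|\xi\|_{op}\le1$, $\langle\xi,x\rangle=\|x\|_*$ and*
$$x_{\mathbf i}-x^\dagger_{\mathbf i}=\frac{e_{\mathbf i}}{\sigma_{\mathbf i}}-\frac{\alpha\xi_{\mathbf i}}{\sigma_{\mathbf i}^2}.\tag{2}$$
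*If $y^\delta$ is supported in a union of separated boxes, then so is $x$, and (1) can be minimized on each box separately.*

*Proof.* The functional is strictly convex and lower semicontinuous. It is coercive because $\|x\|\le\|x\|_*$. The optimality condition $\xi\in\partial\|\cdot\|_*(x)$ gives the first two properties of $\xi$, and (2) restates its definition.

Multiplication by a product of signs, one for each coordinate, commutes with $A$ and preserves both norms. For each index outside the boxes there is such a product that equals $1$ on the boxes and $-1$ at this index. By uniqueness, $x$ vanishes there. Finally, the nuclear norm is additive over separated boxes, since by Cauchy–Schwarz a sum of arrays with $\|V_m\|_{op}\le1$ on separated boxes has $\|\cdot\|_{op}\le1$. □

**Assumption 3.1.** *We have $d=2$, and $\sigma_{ij}$ is nonincreasing in $i$ and in $j$.*

This holds for $B_1\otimes B_2$ with arbitrary compact injective factors. It also holds for every positive nonincreasing function of the Dirichlet Laplacian on a product of two bounded domains. The speed of decay is unrestricted.

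Write $x=x_\alpha^\delta=\sum\lambda_ru_rv_r^*$ with singular values $\lambda_r>0$, and put $|x|=\sum\lambda_rv_rv_r^*$. Lemma 3.1 forces $\xi v_r=u_r$ and $\xi^*u_r=v_r$. Hence
$$\xi^*x=|x|,\tag{3}$$
and $x$ has finite rank because $\xi\in X$. Let $P_J$ be the coordinate projector onto $J\subset\mathbb N$, and set $P_n=P_{\{1,\dots,n\}}$, $Q_n=I-P_n$ and $\kappa=\delta^2/\alpha$.

**Lemma 3.2.** *Under Assumption 3.1, every upper triangular contraction $\Theta$ on $\ell^2$ satisfies*
$$\langle\xi,(x-x^\dagger)(I-\Theta)\rangle\le\kappa/2 .$$

*Proof.* For a row vector $r$, the first $n$ entries of $r\Theta$ depend only on the first $n$ entries of $r$. Thus $\sum_{j\le n}|(r\Theta)_j|^2\le\sum_{j\le n}|r_j|^2$ for all $n\le\infty$. Summation by parts in each row gives $\|A(z\Theta)\|\le\|Az\|$ for $z\in X$.

Put $f=A(x^\dagger-x)$ and $h=A((x^\dagger-x)\Theta)$, so that $\|h\|\le\|f\|$. Then
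$$\begin{aligned}\alpha\langle\xi,(x-x^\dagger)(I-\Theta)\rangle&=\langle f+e,h-f\rangle\\&=\tfrac12\big(\|h\|^2-\|f\|^2-\|h-f\|^2\big)+\langle e,h-f\rangle\le\tfrac12\delta^2.\qquad\square\end{aligned}$$

**Lemma 3.3 (stability).** *Under Assumption 3.1, for all $J,K\subset\mathbb N$,*
$$\big\|P_J|x|P_J\big\|^{1/2}\le\big(\sqrt2\,\|x^\dagger P_J\|\big)^{1/2}+\sqrt{2\kappa},\tag{4}$$
$$\|P_KxP_J\|^2\le16\,(\|P_Kx^\dagger\|+\kappa)(\|x^\dagger P_J\|+\kappa).\tag{5}$$

*Proof.* For (4) it suffices to consider finite $J$. Put $G=P_J|x|P_J$ and assume $g=\|G\|>0$. Define $W_{jk}=2G_{jk}$ for $j<k$, $W_{jj}=G_{jj}$, and $W_{jk}=0$ for $j>k$. Then
$$W+W^*=2G\ge0,\qquad \|W\|\le\sqrt2\,g .$$
For $t>0$, both $(I+tW)^{-1}$ and the Cayley transform $\Theta=(I-tW)(I+tW)^{-1}$ are therefore upper triangular contractions. The matrix $W_t=W(I+tW)^{-1}$ is supported in $J\times J$ and satisfies
$$I-\Theta=2tW_t,\qquad W_t=W-tWW_t,\qquad \|W_t\|\le\sqrt2\,g .$$
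By (3),
$$\langle\xi,xW_t\rangle=\operatorname{Re}\operatorname{tr}(GW_t)\ge g^2-2tg^3 .$$
On the other hand, $\langle\xi,x^\dagger W_t\rangle\le\|x^\dagger P_JW_t\|_*\le\sqrt2\,g\|x^\dagger P_J\|$. Lemma 3.2 now gives
$$g^2\le\sqrt2\,g\|x^\dagger P_J\|+2tg^3+\frac{\kappa}{4t}.$$
Taking the infimum over $t$ yields $g\le\sqrt2\|x^\dagger P_J\|+\sqrt{2\kappa g}$. This implies (4), and hence $g\le4(\|x^\dagger P_J\|+\kappa)$.

The same bound applies to $x^*$, which solves the adjoint problem with weights $\sigma_{ji}$. Since $x=|x^*|^{1/2}U|x|^{1/2}$ with $U=\sum u_rv_r^*$, Hölder's inequality for the Schatten 4-norm gives
$$\|P_KxP_J\|^2\le\big\|P_K|x^*|P_K\big\|\,\big\|P_J|x|P_J\big\| .$$
This proves (5). □

**Theorem 3.1.** *Let Assumption 3.1 hold and let $x^\dagger\in X$ be arbitrary.*

*a) If $\alpha\to0$ and $\delta^2/\alpha\to0$, then $\|x_\alpha^\delta-x^\dagger\|\to0$, uniformly over $\|e\|\le\delta$. More precisely, with $t_n=\|x^\dagger-P_nx^\dagger P_n\|$, for all $n\ge1$,*
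$$\|x_\alpha^\delta-x^\dagger\|\le\frac{\delta}{\sigma_{nn}}+\frac{\alpha\sqrt n}{\sigma_{nn}^2}+t_n+6\sqrt{(\|x^\dagger\|+\kappa)(t_n+\kappa)}.\tag{6}$$

*b) For exact data, $\|x_\alpha\|\le\sqrt2\,\|x^\dagger\|$ for all $\alpha>0$. No smaller constant works for all operators $B\otimes B$ with compact injective $B$.*

*Proof.* On the $n\times n$ square use (2) and $\|P_n\xi P_n\|\le\sqrt n$. Outside it, (5) gives
$$\|x-P_nxP_n\|^2\le\|Q_nx\|^2+\|xQ_n\|^2\le32(\|x^\dagger\|+\kappa)(t_n+\kappa).$$
This proves (6). Convergence follows by letting $\alpha,\kappa\to0$ and then $n\to\infty$.

The inequality in b) is (4) with $J=\mathbb N$. For sharpness fix $n$, and take $\sigma_{ij}=\varrho^{i+j}$ and $\alpha=\varrho^{2n+3}$ with $0<\varrho<1$. Let $x^\dagger$ be the indicator of the triangle $i+j\le n+1$. By Lemma 3.1, $x_\alpha$ is supported in the $n\times n$ square. Comparison with the all-ones matrix gives $T_\alpha^0(x_\alpha)/\alpha\le n+n^2\varrho/2$.

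On the triangle, $\sigma_{ij}^2/\alpha\ge1/\varrho$. So every limit point of $x_\alpha$ as $\varrho\to0$ equals $1$ there and has nuclear norm at most $n$. After its columns are reversed it has trace $n$. It is then positive semidefinite, hence Hermitian, and so it is the all-ones matrix. Thus $\|x_\alpha\|^2/\|x^\dagger\|^2\to2n/(n+1)$. □

## 4 Convergence rates for polynomially decaying singular values

We consider the product and isotropic families
$$\text{(P)}\quad\sigma_{ij}\asymp(ij)^{-\beta/2},\qquad\qquad\text{(I)}\quad\sigma_{ij}\asymp\max(i,j)^{-\beta},$$
with $\beta>0$. For $\beta=2$ they contain the Volterra operator in two variables and the inverse Dirichlet Laplacian on a square, respectively. For $\eta>\frac12$ put
$$s=\eta-\tfrac12,\qquad\gamma=\frac{s}{2\beta+\eta},\qquad\mathcal M_\eta=\{x^\dagger: t_n\le(n+1)^{-s}\text{ for all }n\ge0\}.$$
This class contains a multiple of $\operatorname{diag}(i^{-\eta})$, the model solution of [1], whose nuclear norm is infinite for $\eta\le1$. Constants in this section depend only on $\eta$, $\beta$ and the constants in (P) or (I).

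**Theorem 4.1.** *Let Assumption 3.1 and either (P) or (I) hold.*

*a) For $x^\dagger\in\mathcal M_\eta$ and $\delta^2\le\alpha\le1$,*
$$\|x_\alpha^\delta-x^\dagger\|\lesssim\alpha^\gamma+\delta/\sqrt\alpha .$$

*b) As $\delta\to0$,*
$$\sup_{x^\dagger\in\mathcal M_\eta,\ \|e\|\le\delta}\ \inf_{\alpha>0}\|x_\alpha^\delta-x^\dagger\|\asymp\delta^{\frac{2\eta-1}{2\beta+3\eta-1}} .$$
*This rate is attained by the a priori choice $\alpha_*=\delta^{\frac{4\beta+2\eta}{2\beta+3\eta-1}}$.*

*c) Let $x^\dagger\in\mathcal M_\eta$, $0<\delta\le1$ and $n=\lceil\alpha_*^{-1/(2\beta+\eta)}\rceil$. Then $x_{\alpha_*}^\delta$ has error $O(n^{-s})$ and rank $O(n)$. No approximations of rank $o(n)$ achieve this error on all of $\mathcal M_\eta$.*

*Proof.* **a)** Put $n=\lceil\alpha^{-1/(2\beta+\eta)}\rceil$. Then
$$\alpha^\gamma\asymp n^{-s}\asymp\alpha n^{2\beta+1/2},\qquad\delta n^{\beta+1/4}\lesssim\sqrt\kappa .\tag{7}$$
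We must bound the error by $C(n^{-s}+\sqrt\kappa)$. For $\kappa\ge n^{-s}$ this follows from (6) and $\kappa\le1$. Assume $\kappa<n^{-s}$.

*Case (P).* Put $N_i=n(n/i)^{1+1/(4\beta)}$. For $i\le n$ and $j\le N_i$ we have $\sigma_{ij}^{-1}\lesssim n^\beta(n/i)^{1/8}$. Each row of $\xi$ has norm at most $1$. By (2) and (7), the error on these indices is at most a constant times
$$\delta n^{\beta+1/8}+\alpha n^{2\beta}\Big(\sum_{i\le n}(n/i)^{1/2}\Big)^{1/2}\lesssim\sqrt\kappa+n^{-s}.$$
The rest of the first $n$ rows is covered by the rectangles $k\le i<2k$, $j>N_{2k}$, where $k\le n$ runs through the powers of two. By (5) and $\kappa<k^{-s}$, the squared norm of $x$ there is at most a constant times
$$\sum_kk^{-s}(N_{2k}^{-s}+\kappa)\lesssim n^{-2s}\sum_k(k/n)^{s/(4\beta)}+\kappa\lesssim n^{-2s}+\kappa .$$
This remainder lies outside the $n\times n$ square, so $x^\dagger$ has norm at most $n^{-s}$ on it. The first $n$ columns are treated symmetrically. Finally, (5) gives $\|Q_n(x-x^\dagger)Q_n\|\lesssim n^{-s}$.

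*Case (I).* The $n\times n$ square is handled as in (6). Denote the $j$-th columns by $x_j,x_j^\dagger,e_j$, and put $a_j^2=\sum_i\sigma_{ij}^2|x_{ij}|^2$. The $j$-th diagonal entry of (3) gives
$$a_j^2+\alpha|x|_{jj}\le a_j\big(\sigma_{1j}\|x_j^\dagger\|+\|e_j\|\big).$$
By (5), $\|x\|\le8$. Hence $a_j^2\le\sigma_{1j}^2(|x|^2)_{jj}\le8\sigma_{1j}^2|x|_{jj}$, and so
$$\frac{a_j}{\sigma_{1j}}\le\|x_j^\dagger\|+\frac{\sigma_{1j}\|e_j\|}{\sigma_{1j}^2+\alpha/8}\le\|x_j^\dagger\|+\sqrt{2/\alpha}\,\|e_j\| .$$
By (I), $\sum_{i\le j}|x_{ij}|^2\lesssim a_j^2/\sigma_{1j}^2$. Summing over $j>n$ and arguing likewise for rows gives $\|x-P_nxP_n\|\lesssim n^{-s}+\sqrt\kappa$. This proves a).

**b)** The choice $\alpha_*$ solves $\alpha_*^\gamma=\delta/\sqrt{\alpha_*}$, so a) gives the upper bound. For the lower bound take $n$ as in c) and $j\ge2$ with $\sigma_{1j}^2\asymp\alpha_*$. With matrix units $E_{ik}$, set
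$$x^\dagger=c\Big(E_{11}+n^{-\eta}\sum_{n<i\le2n,\ i\ne j}E_{ii}\Big),\qquad e=\delta E_{1j}.$$
For a small constant $c>0$ we have $x^\dagger\in\mathcal M_\eta$ and $c\,n^{-\eta}\sigma_{ii}^2\le\alpha_*$ for $i>n$. By Lemma 3.1 the problem splits into the box $\{1\}\times\{1,j\}$ and single diagonal entries.

If $\alpha\ge\alpha_*$, these diagonal entries are thresholded to zero. The error is then at least $c\,n^{-\eta}\sqrt{n-1}\asymp\alpha_*^\gamma$.

Let $\alpha<\alpha_*$. On the first box the nuclear norm of the minimizer is its Euclidean norm $\rho$. If $\rho<c/2$, the error exceeds $c/2$. Otherwise
$$x_{1j}=\frac{\sigma_{1j}\delta}{\sigma_{1j}^2+\alpha/\rho}\gtrsim\frac{\delta}{\sqrt{\alpha_*}}=\alpha_*^\gamma,$$
while $x^\dagger_{1j}=0$.

**c)** Let $r$ be the rank of $x$. The vectors $v\in\operatorname{span}\{v_1,\dots,v_r\}$ with $P_nv=P_n\xi v=0$ form a space of dimension at least $r-2n$. On it $Q_n\xi Q_n$ is isometric, so $r\le2n+\|Q_n\xi Q_n\|^2$. By (2), a) and $\delta\lesssim n^{-\beta-s}$,
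$$\alpha_*\|Q_n\xi Q_n\|\le\sigma_{nn}^2\|x-x^\dagger\|+\sigma_{nn}\delta\lesssim n^{-2\beta-s}\asymp\alpha_*\sqrt n .$$
Thus $r\lesssim n$. Conversely, the best rank $r$ approximation of $\operatorname{diag}(i^{-\eta})$ has error of order $(r+1)^{-s}$. □

## 5 Comparison with $\ell^1$- and $\ell^2$-regularization

In the sequence model of [1], where $\sigma_i=i^{-\beta}$ and $x_i^\dagger=i^{-\eta}$, the minimizer is given by soft thresholding. Distinguishing whether or not $\sigma_i|e_i|\le\alpha$ gives
$$|x_i-x_i^\dagger|\le\min(|x_i^\dagger|,2\alpha/\sigma_i^2)+2|e_i|^2/\alpha .$$
The error is therefore $O(\alpha^\gamma+\delta^2/\alpha)$. If $\alpha/\delta\to0$, noise concentrated at an index with $\sigma_i\sim2\alpha/\delta$ produces an error asymptotic to $\delta^2/(4\alpha)$ in that entry. So the condition $\delta^2/\alpha\to0$ cannot be omitted from Theorem 3.1. It also rules out, for $\eta\le1$ and worst-case noise, the parameter choice proposed in [1].

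The table compares the resulting bounds. Its first column is the classical quadratic case, for $s<2\beta$.

| | $\ell^2$ | $\ell^1$, sequence model | nuclear norm |
|---|---|---|---|
| approximation error | $\alpha^{s/(2\beta)}$ | $\alpha^\gamma$ | $\alpha^\gamma$ |
| noise error | $\delta/\sqrt\alpha$ | $\delta^2/\alpha$ | $\delta/\sqrt\alpha$ |
| exponent of $\delta$ | $\frac{2\eta-1}{2\beta+2\eta-1}$ | $\frac{2\eta-1}{2\beta+2\eta-1/2}$ | $\frac{2\eta-1}{2\beta+3\eta-1}$ |

The nuclear norm has the approximation error of $\ell^1$-regularization and the noise error of $\ell^2$-regularization. The reason is visible in $\|E_{11}+zE_{1j}\|_*=\sqrt{1+|z|^2}$: the penalty is quadratic in directions that rotate a singular vector. As $\eta\to\infty$, the exponent tends to $2/3$ for the nuclear norm and to $1$ for $\ell^1$. The absence of saturation emphasized in [1] is thus lost for matrices.

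## 6 Examples of divergence

The data are exact throughout this section.

### Three variables

**Theorem 6.1.** *Let $B$ be any compact injective operator on an infinite dimensional Hilbert space, with singular values $\tau_1\ge\tau_2\ge\dots$, and let $A=B\otimes B\otimes B$. There is $x^\dagger\in X$ with $\limsup_{\alpha\to0}\|x_\alpha\|=\infty$.*

*If $\log(1/\tau_k)$ grows at most polynomially and $\log\tau_{k+1}/\log\tau_k\to1$, then $x^\dagger$ can be chosen with $\lim_{\alpha\to0}\|x_\alpha\|=\infty$.*

The second part covers the Volterra operator and the backward heat equation on a cube. On a square, both fall under Theorem 3.1.

**Lemma 6.1.** *There are $a,b>0$ with $a^2+b^2=1$ and $N\ge1$, all independent of $n$, such that*
$$F(z)=-\tfrac1{32}z_0^3+\sum_{i=1}^n(3z_0z_i^2+z_i^3)$$
*satisfies $\max|F|=F(a,b,0,\dots,0)=N$ on the unit sphere of $\mathbb C^{n+1}$.*

*Proof.* By homogeneity, $\max|F|=\max\operatorname{Re}F$. For fixed $z_0$ put $\phi(r)=\max_{|\zeta|=1}\operatorname{Re}(3z_0\zeta^2+r\zeta^3)$. Since $\zeta$ may be replaced by $-\zeta$, this function is nondecreasing for $r\ge0$. The real part of the sum in $F$ is thus at most $\sum|z_i|^2\phi(|z_i|)\le r^2\phi(r)$, where $r^2=\sum_{i\ge1}|z_i|^2$. This reduces the problem to $n=1$.

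Write a maximizer of $|F|$ as $(ae^{i\theta},b)$ with $a,b\ge0$, and put $c=1/32$. If $b\le\frac12$, then $|F|\le c+\frac34+\frac18<1=F(0,1)$. Hence $b>\frac12$ and $t=a/b<\sqrt3$. The part of $|F|^2$ that depends on $\theta$ is
$$6ab^5\cos\theta-6ca^4b^2\cos2\theta-2ca^3b^3\cos3\theta .$$
Using $1-\cos k\theta\le k^2(1-\cos\theta)$, we obtain
$$|F(a,b)|^2-|F(ae^{i\theta},b)|^2\ge6ab^5(1-\cos\theta)(1-4ct^3-3ct^2)\ge0 .$$
So we may take $\theta=0$, and then $F(a,b)\ge\frac18-c>0$. Finally $a>0$, because $F(\epsilon,\sqrt{1-\epsilon^2})=1+3\epsilon+O(\epsilon^2)$. □

*Proof of Theorem 6.1.* By rescaling assume $\tau_1\le1$. Let $u_k$ be the unit coordinate vectors. Split the even integers into consecutive sets $J_m$ of size $m^4$, and put $\rho_m=\tau_{2m^5}$, so that $\tau_i\ge\rho_m$ on $J_m$. For all large $m$ choose distinct odd indices $k_m$ with
$$\tau_{k_m}\le m^{-4}\rho_m^6.\tag{8}$$
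The boxes $(J_m\cup\{k_m\})^3$ are separated. On the $m$-th box, with $k=k_m$, define
$$z_m=m^{-3}\sum_{i\in J_m}(au_k+bu_i)^{\otimes3},\qquad x_m^\dagger=z_m-ma^3u_k^{\otimes3}.$$
Once the entry $(k,k,k)$ is removed, the summands have disjoint supports. Hence $\|x_m^\dagger\|\le1/m$ and $x^\dagger=\sum_mx_m^\dagger\in X$.

Let $V$ be the symmetric array on this box that represents $F/N$, with $k$ in the role of the index $0$. It has $V_{kkk}=-1/(32N)$, and its other $4m^4$ nonzero entries equal $1/N$. Lemma 6.1 and Banach's theorem give $\|V\|_{op}\le1$ over $\mathbb C$, and hence also over $\mathbb R$. Moreover $\langle V,z_m\rangle=m\ge\|z_m\|_*$.

Let $x$ be the restriction of $x_\alpha$ to the box. By Lemma 3.1 we may compare it with $z_m$, which gives
$$\tfrac12\|A(x-x_m^\dagger)\|^2+\alpha\langle V,x-z_m\rangle\le\tfrac12m^2\tau_k^6 .$$
At the $4m^4$ other nonzero entries of $V$ we have $z_m=x_m^\dagger$ and $\sigma_{\mathbf i}\ge\tau_k\rho_m^3$. Applying Young's inequality at these entries leaves
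$$\frac{ma^3-\operatorname{Re}x_{kkk}}{32N}\le\frac{m^2\tau_k^6}{2\alpha}+\frac{2m^4\alpha}{\tau_k^2\rho_m^6}.$$
For $\tau_k^5\le\alpha\le\tau_k^3$ the right side is at most $3$, by (8). Therefore
$$\|x_\alpha\|\ge ma^3-96N\qquad\text{for }\alpha\in[\tau_{k_m}^5,\tau_{k_m}^3].\tag{9}$$
This proves the first assertion.

Under the additional assumptions, choose odd $k_m$ with $\log(1/\tau_{k_m})\sim(3/2)^m$. Then (8) holds for large $m$, because $\log(1/\rho_m)$ grows at most polynomially. Since $3/2<5/3$, consecutive intervals in (9) eventually overlap, so they cover all small $\alpha$. □

### Directional blur

For the $\ell^1$-penalty the order of the singular values is irrelevant. For the nuclear norm it matters already in two variables. Identify the complex space $L^2(\mathbb T^2)$ with $\ell^2(\mathbb Z^2)$. Gaussian blur in the direction $(p,q)\in\mathbb Z^2\setminus\{0\}$ is then the diagonal operator $\sigma_{kl}=\exp(-(pk+ql)^2)$.

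**Theorem 6.2.** *If $pq=0$, then $x_\alpha\to x^\dagger$ as $\alpha\to0$ for every $x^\dagger$. If $pq\ne0$, there is $x^\dagger$ with $\|x_\alpha\|\gtrsim\alpha^{-1/5}$ for all small $\alpha$.*

*Proof.* If $pq=0$, enumerate $\mathbb Z$ by increasing modulus and apply Theorem 3.1.

Let $pq\ne0$. Consider the box with rows $k=qi$ and columns $l=-pj$, where $i,j$ run through an interval of length $n$. There $\sigma^2=w_{i-j}$ with $w_h=\exp(-2(pqh)^2)$. Put
$$M=\sum_{h\in\mathbb Z}w_h,\qquad\Lambda=\sum_{h\ge1}h^2w_h .$$
Let $L$ and $L_w$ be the matrices of the quadratic forms $\sum|v_{i+1}-v_i|^2$ and $\sum_{i<j}w_{j-i}|v_i-v_j|^2$ on the interval. Then $0\le L\le4I$, and $0\le L_w\le\Lambda L$ by Cauchy–Schwarz. Also
$$(w_{i-j})_{i,j}=MI-L_w-D,$$
where $D$ is diagonal, $D\ge0$ and $\operatorname{tr}D\le2\Lambda$.

Fix $\theta\in(0,1)$ with $\theta^2\ge\frac12$ and $16(1-\theta^2)\Lambda\le M$. For $a>0$ define a tridiagonal $x^\dagger$ on the box by $A^2x^\dagger=a(I-L/8)$, so that $\|x^\dagger\|\lesssim a\sqrt n$. We claim that, for large $n$ and with constants independent of $a$ and $n$,
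$$\|x_\alpha\|\gtrsim an^{3/4}\qquad\text{for }\theta^2a\le\alpha\le\theta a.\tag{10}$$

Put $\mu=(a-\alpha)/M\asymp a$, and let $z$ be the matrix with all entries equal to $\mu$. Then
$$A^2(x^\dagger-z)=\alpha V+\mu D,\qquad V=I-\frac{aL/8-\mu L_w}{\alpha}.$$
The choice of $\theta$ gives $0\le V\le I-L/16$. Since $V$ fixes constant vectors, $\langle V,z\rangle=\|z\|_*$. With $x=x_\alpha$, the inequality $T_\alpha^0(x)\le T_\alpha^0(z)$ becomes
$$\tfrac12\|A(x-z)\|^2+\alpha\big(\|x\|_*-\langle V,x\rangle\big)\le\mu\langle D,x-z\rangle .$$
Let $\Delta$ be the Euclidean norm of the diagonal of $x-z$. The right side is at most $2\Lambda\mu\Delta$, and $\|A(x-z)\|\ge\Delta$. Hence $\Delta\lesssim a$ and $\|x\|_*-\langle V,x\rangle\lesssim a$.

The first bound gives $\operatorname{tr}|x|\ge\operatorname{Re}\operatorname{tr}x\ge n\mu-\Delta\sqrt n\ge n\mu/2$ for large $n$. For unit vectors we have $\operatorname{Re}u^*Vv\le\frac12(1+v^*Vv)\le1-v^*Lv/32$. Applied to the singular vectors of $x$, this and the second bound give $\operatorname{tr}(L|x|)\lesssim a$.

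The eigenvalues of $L$ are $4\sin^2(\pi r/2n)\ge4r^2/n^2$ for $0\le r<n$. Let $\Pi$ project onto the first $r=\lceil C\sqrt n\rceil$ eigenvectors. For a sufficiently large constant $C$,
$$\operatorname{tr}((I-\Pi)|x|)\le\frac{n^2}{4r^2}\operatorname{tr}(L|x|)\le\frac{n\mu}4 .$$
Thus $\sqrt r\,\|x\|\ge\operatorname{tr}(\Pi|x|)\ge n\mu/4$, which is (10).

Finally, place such blocks on disjoint intervals, with $a_m=\theta^m$ and $n_m=\lceil a_m^{-8/5}\rceil$. Their norms are $O(a_m^{1/5})$, so their sum is square summable. The intervals in (10) cover all small $\alpha$, and Lemma 3.1 gives $\|x_\alpha\|\gtrsim\alpha^{-1/5}$. □

Assumption 3.1 therefore cannot be dropped. We do not claim that it is necessary, and characterizing the arrays $(\sigma_{ij})$ for which every solution is recovered remains open.
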